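# Covering Numbers Do Not Determine the Sample Complexity of Exploration with Lipschitz Q-Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample complexity (PAC-MDP) bounds for continuous state spaces are usually stated through a covering number. This paper identifies the right quantity when the only regularity assumed is a Lipschitz optimal Q-function. We define a multiscale functional of the metric and use it to bound the sample complexity from both sides, for small accuracy $\epsilon$, on every compact space that has no isolated points and contains three points far apart relative to $\epsilon$. For each $\beta\in(0,1]$, the bounds agree up to a power $1+\beta$, a factor $O(1/\beta)$ in $\epsilon$, and polynomial factors. Covering numbers do not determine this functional. We construct two spaces with identical covering numbers at every radius, on which the sample complexity is respectively polynomial and exponential in $1/(1-\gamma)$. The upper bound is attained by a model-free algorithm that is not computationally efficient.

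## 1. Introduction

Algorithms for exploration in continuous Reinforcement Learning (RL), such as C-PACE (Pazis & Parr, 2013) and DGPQ (Grande et al., 2014), replace the number of states by a covering number. The bound stated for DGPQ is quadratic in the covering number at radius $\epsilon(1-\gamma)/(3L_Q)$, where $L_Q$ is the Lipschitz constant of $Q^*$. This paper asks what the best possible bound is, space by space, if that constant is all we know about the environment.

First, we prove a lower bound for every learner. A region with many distinguishable states can conceal its value for a long time. Several such regions, at different resolutions, can be chained so that the resulting errors add up, provided the regions are far enough apart to hold different values. We call such a configuration an *archipelago*. The largest error it can produce on a budget of $2^k$ mistakes is a number $\Gamma_k$, and $\Gamma_k\gg\epsilon$ forces about $2^k$ mistakes (Theorem 1).

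Second, and principally, we show that archipelagos are the only obstruction. If $\Gamma_k\ll\beta\epsilon$, then a new algorithm, Landmark Q-learning, makes at most $2^{(1+\beta)k}$ mistakes, up to a polynomial factor (Theorem 2).

Third, we compare $\Gamma_k$ with covering numbers. On convex domains of diameter much larger than $\epsilon$, the answer reduces to a sum of metric entropies over scales (Corollary 1). In general, even the whole function $r\mapsto\mathcal N(r)$ does not decide whether the sample complexity is polynomial or exponential (Corollary 2). In particular, no algorithm meets the bound stated for DGPQ if a Lipschitz $Q^*$ is the only assumption.

## 2. Background

### 2.1. Reinforcement Learning

The state space is a compact metric space $(S,d)$, the action set $A$ is finite, and $\gamma\ge1/2$. Write $H=1/(1-\gamma)$ and $\ell=\lceil H\rceil$, so that $\ell\le3H/2$ and $\gamma^H\ge1/4$. At step $t$, the reward $R_t\in[0,1]$ and the next state are drawn jointly from an unknown law depending on $(s_t,a_t)$. Section 6 treats deterministic rewards.

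An MDP is **Lipschitz** if every $Q^*(\cdot,a)$ is 1-Lipschitz. A general constant $L_Q$ is handled by multiplying the metric by $L_Q$.

**Definition 1** Let $V^{\mathcal A_t}(s_t)$ be the expected discounted return of learner $\mathcal A$ given its history $\mathcal F_t$ up to $s_t$. Step $t$ is a **mistake** if $V^{\mathcal A_t}(s_t)<V^*(s_t)-\epsilon$.

A PAC-MDP bound limits the total number of mistakes with probability $1-\delta$ (Strehl et al., 2009). With $g_t=V^*(s_t)-Q^*(s_t,a_t)$, telescoping the Bellman equation gives

$$V^*(s_t)-V^{\mathcal A_t}(s_t)=\mathbb E\Big[\sum_{i\ge0}\gamma^ig_{t+i}\,\Big|\,\mathcal F_t\Big].\tag{1}$$

Throughout, "poly" denotes a polynomial in $k,|A|,H,1/\epsilon,\log(1/\delta)$ with absolute degree and coefficients. Constants are not optimized.

### 2.2. Archipelagos

A **height** is a number $2^i$ with $i\in\mathbb Z$. For real $k\ge0$, put

$$\langle n\rangle_k=\#\{j\in\{0,\dots,\ell-1\}:n>2^{k+j}\}.$$

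This is the excess of $\log_2n$ over $k$, rounded up and capped at $\ell$.

**Definition 2** An **archipelago** is a finite family of finite sets $Y_h\subset S$, called islands and indexed by distinct heights, such that:

1. distinct points of $Y_h$ are at least $h/H$ apart;
2. $d(Y_h,Y_{h'})\ge h$ whenever $h>h'$.

Its value is $\sum_hh\langle|Y_h|\rangle_k$. The supremum of the values is $\Gamma_k=\Gamma_k(S)$.

Let $\mathcal N(r)$ be the least number of closed $r$-balls covering $S$. Let $\mathcal P(r)$ be the largest size of a set with pairwise distances at least $r$. Then

$$\max_h\,h\langle\mathcal P(h/H)\rangle_k\ \le\ \Gamma_k\ \le\ \mathcal D_k:=\sum_hh\langle\mathcal P(h/H)\rangle_k.\tag{2}$$

The two sides resemble the bounds of Sudakov and Dudley for Gaussian suprema, where covering numbers also fail to give the exact answer (Talagrand, 2014). We use no result from that theory.

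### 2.3. Related Work

PAC-MDP analysis in metric spaces began with Kakade et al. (2003). The closest works are C-PACE and DGPQ, each of which uses a covering number at one radius. Our algorithm borrows their optimistic Lipschitz envelope, and it follows DGPQ in resetting its statistics when that envelope changes. Lattimore & Hutter (2012) give lower bounds for finite MDPs.

For episodic regret, a Lipschitz $Q^*$ does yield covering-number bounds (Song & Sun, 2019; Sinclair et al., 2019). Dong et al. (2019) show that one partition on whose cells $Q^*$ varies by $\xi$ gives an average loss of $O(\xi)$ per step. Definition 1 also requires control of rare stretches in which losses accumulate, and our lower bound comes from those stretches.

Several other tools are borrowed. Hiding a latent state behind observations that never repeat is a device of Krishnamurthy et al. (2016). We weight steps by time-selection functions (Blum & Mansour, 2007), combined through second-order exponential weights (Cesa-Bianchi et al., 2007). Lemma 3 uses a Frostman-type choice of densest ball, together with the ball-growing argument familiar from metric Ramsey theory (Bartal et al., 2005).

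## 3. A Lower Bound for Every Learner

In this section, $\epsilon\le1/2000$ and $\Gamma_k\ge10^5\epsilon$. The space $S$ has no isolated points and contains three points at pairwise distance at least $4000\epsilon$. We may assume $2^k\ge10^6H^3$, since otherwise Theorem 1 is vacuous.

### 3.1. The Hard MDPs

We first set aside the points that the construction needs.

**Lemma 1** There are $n\le\ell$, heights $h_0\ge\dots\ge h_{n-1}$, a point $o$, and, for each distinct $h$ among these heights, a point $x_h$ and a set $Y_h$, such that:

(a) $\sum_jh_j\ge3840\epsilon$, $\ h_0\le2\ell h_{n-1}$, and $|Y_{h_j}|>2^{k-2+j}$;

(b) distinct points of $Y_h$ are at least $h/H$ apart;

(c) any two of the sets $\{o\},\{x_h\},Y_h$ are at distance at least $\min\{h,2000\epsilon\}$, where $h$ is the larger of their heights and $\{o\}$ has height zero.

**Proof** Take an archipelago of value $G\ge92160\epsilon$, and split $S$ into the Voronoi cells of the three given points. Restrict each island to a cell containing at least a third of it. The islands in some cell then have value at least $G/3$, with $k-2$ in place of $k$. Keep only these. The centers $o,o'$ of the other two cells are at distance at least $2000\epsilon$ from them.

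List the nonempty islands by decreasing height. Keep either the odd-numbered or the even-numbered ones, so that the value remains at least $G/6$. For each kept island $Y_h$, let $x_h$ be a point of its predecessor in the list, or $o'$ if it has none. This gives (b) and (c).

For $j<\ell$, let $h_j$ be the largest kept height with $|Y_h|>2^{k-2+j}$, or zero if there is none. Heights are powers of two, so $G'=\sum_{j<\ell}h_j\ge G/12$. Discarding the indices with $h_j<G'/(2\ell)$ loses at most half of this sum and gives (a). ∎

Put $\lambda=96\epsilon/\sum_jh_j\le1/40$ and $v_j=\lambda h_j$. Then $\Lambda:=\sum_jv_j=96\epsilon\le0.048$. Also set $v_{-1}=v_0$ and $v_o=v_{n-1}/4$.

There are two actions and a secret bit $\sigma$. Rewards are Bernoulli, and the **bias** of a reward is its mean minus $1/2$. The process moves among three kinds of position. Each has a location in $S$ and a potential $\phi$, and we will have $V^*=H/2+\sigma\phi$.

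**The base** is located at $o$ and has $\phi=v_o$. Both actions have bias zero. With probability $(1-\gamma)/(3\gamma)$, the process begins a new *episode* at fork $n-1$. Otherwise it stays at the base.

**An island point** $y\in Y_h$ has $\phi=5\lambda h$ and a secret good action. Each island is traversed in a fixed cyclic order, and entering it means moving to its next point in that order. From $y$, both actions lead to the next point with probability $\gamma$, and otherwise to the base. The bias is $\sigma\xi_h$ for the good action and $-\sigma\xi_h$ for the other, where

$$\xi_h=5\lambda h(1-\gamma^2)-\gamma(1-\gamma)v_o\in[0,10\lambda h/H].$$

**Fork $j$** is located at $x_{h_j}$ and has $\phi=v_j$. We first define its *visible law*. Action $a\in\{0,1\}$ has bias $-av_j/4$. Independently of the reward, the process:

- *continues* with probability $p_j=v_j/(2v_{j-1})\le1/2$, to fork $j-1$ (to the base if $j=0$);
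- enters $Y_{h_j}$ with probability $q_{j,a}$;
- returns to the base otherwise.

Choose $q_{j,a}\in[0,1/2]$ so that

$$\gamma\,\mathbb E[\phi(\text{next})]=\big(\tfrac34+\tfrac a2\big)v_j.$$

This is possible because the left side is at most $3v_j/4$ at $q_{j,a}=0$ and at least $5v_j/4$ at $q_{j,a}=1/2$. The resulting centered action values are

$$\tilde Q(j,0)=\tfrac34\sigma v_j,\qquad\tilde Q(j,1)=\big(\tfrac54\sigma-\tfrac14\big)v_j.\tag{3}$$

Action $\sigma$ has value $\sigma v_j$, and the other action is worse by $v_j/4$.

We now split the visible law into two hidden types. A **forced** fork continues surely, with bias $\tilde Q(j,a)-\gamma\sigma\phi(\text{next})$. This bias has magnitude at most $\theta_j=v_j+v_{j-1}$, and $\sum_j\theta_j\le3\Lambda$. Let $\alpha_j=p_j(1-3\theta_j)$. Since

$$\alpha_j(\tfrac12+\theta_j)\le p_j(\tfrac12-\tfrac14v_j),$$

the visible law dominates $\alpha_j$ times the forced law. A **free** fork follows the normalized remainder. By linearity, both types have the action values (3).

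At the start of each episode, fork $j$ is declared forced with probability $\alpha_j$, independently over $j$. Fix a number $T_0$ of episodes, and a secret $n$-bit pad for each episode number modulo $T_0$. The *label* of an episode is its string of types XORed with its pad.

A *configuration* consists of the position, the episode number modulo $T_0$, the island pointers, and the label. There are finitely many configurations, and for fixed secrets their dynamics are Markov.

**Lemma 2** The configurations can be placed in $S$, independently of the secrets, so that every choice of secrets gives a Lipschitz MDP. At fork $j$ of that MDP, $g_t=\frac14v_j\mathbf 1\{a_t\ne\sigma\}$.

**Proof** Define $\tilde Q$ by (3) at the forks and by $\sigma v_o$ at the base. On $Y_h$, let it be $5\sigma\lambda h$ for the good action and $\sigma(5\lambda h-2\xi_h)$ for the other. By construction, $H/2+\tilde Q$ satisfies the Bellman optimality equation at every configuration, and it depends only on the location and the action.

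Within $Y_h$, values differ by at most $20\lambda h/H\le h/(2H)$. Between two of the sets in Lemma 1(c), they differ by at most $10\lambda h\le\min\{h/4,960\epsilon\}$. Thus $\tilde Q$ is $\frac12$-Lipschitz on the locations.

Since $S$ has no isolated points, we can give each configuration its own point, so close to its location that $\tilde Q$ remains 1-Lipschitz. Extend it to a 1-Lipschitz function on $S$ with values in $[-5v_0,5v_0]$. Make every unused state absorbing, with bias $\tilde Q(s,a)-\gamma\max_b\tilde Q(s,b)$, whose magnitude is at most $10v_0<1/2$. The bounded solution of the Bellman equation is unique, so $Q^*=H/2+\tilde Q$. ∎

### 3.2. Counting Mistakes

**Theorem 1** Let $\epsilon\le1/2000$. Suppose $S$ has no isolated points, contains three points at pairwise distance at least $4000\epsilon$, and has $\Gamma_k\ge10^5\epsilon$. Then for every learner there is a two-action Lipschitz MDP on $S$ in which, with probability at least $1/400$, it makes at least

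$$\big\lfloor2^k/(10^6H^3)\big\rfloor$$

mistakes.

**Proof** Draw $\sigma$, the good actions and the pads independently and uniformly, and run $T_0$ episodes from the base. Consider also an *ideal* process, which redraws the good action at every island visit. The two processes can be coupled to agree until some island point is visited twice.

*The ideal process hides $\sigma$.* Its island rewards are fair coins. Its labels are uniform and independent of the types. Each type is used at most once, so given the learner's observations every fork follows its visible law. That law does not depend on $\sigma$. Hence the learner's history is independent of $\sigma$.

*The islands last long enough.* Whatever the learner does, an ideal episode reaches fork $j$ with probability $\rho_j=\prod_{i>j}p_i$. With $\rho=\prod_ip_i$,

$$\rho_j/\rho=2^{j+1}v_0/v_j\le2^{j+2}\ell.$$

Let $K_0=2^k/(14400H^3)$, and choose $T_0$ so that $K=T_0\rho\in[K_0/2,K_0]$. A fork enters its island with probability at most $1/2$, and a stay there lasts $H$ steps on average. If $j$ is the largest index with $h_j=h$, the expected number of steps spent in $Y_h$ is therefore at most $2^{j+2}\ell HK$. By Lemma 1(a), Markov's inequality and a union bound over islands, the coupling fails with probability at most $16\ell^2HK/2^k\le1/400$.

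*Fully forced episodes cause mistakes.* An episode has all its forks forced with probability at least $(1-9\Lambda)\rho\ge\rho/2$. The number of these episodes is binomial, with mean $\mu\ge K/2\ge1$.

Condition on a given ideal episode being fully forced. The history before it is still independent of $\sigma$. While its $n$ forks are played, the laws of the observations under the two values of $\sigma$ differ in total variation by at most $2\sum_j\theta_j\le1/3$. So the learner errs at each fork with probability at least $1/3$, and

$$X=\Lambda^{-1}\sum_jv_j\mathbf 1\{\text{the action at fork }j\text{ is not }\sigma\}\in[0,1]$$

has mean at least $1/3$. Let $\bar X$ be its conditional mean given $\sigma$ and the history at the first fork. Then $\bar X>1/6$ with probability at least $1/5$. Call the episode *bad* in that case.

No island is visited between forced forks, so $\bar X$ is the same function of $\sigma$ and the history in the actual MDP. There, by (1) and Lemma 2, the first step of a bad episode has suboptimality at least $\gamma^{n-1}\Lambda\bar X/4>\Lambda/96=\epsilon$.

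The number of bad ideal episodes has mean at least $\mu/5$ and second moment at most $\mu^2+\mu\le2\mu^2$. By the Paley–Zygmund inequality, it is at least $\mu/10\ge K_0/40$ with probability at least $1/200$. Subtract the probability that the coupling fails, and then fix the secrets by averaging. ∎

## 4. Landmark Q-learning

Now let $S$ be any compact metric space, let $\epsilon\le1$, and let $M\ge1$ be a power of two. Assume

$$\Gamma_k\le10^{-7}\epsilon/M.\tag{4}$$

The error of a Lipschitz value estimate is itself Lipschitz. Regions where it has very different sizes are therefore far apart, like the islands of an archipelago. However, the error changes as learning proceeds. The algorithm handles this by monitoring a small set of *landmarks*, and resetting its statistics when the estimate moves at one of them.

### 4.1. Nets and Landmarks

Choose powers of two $h_*\in(\epsilon/200,\epsilon/100]$ and $\hat H\in[H,2H)$. Let $\mathcal H$ consist of the $m=1+\log_2\hat H$ heights from $h_{\min}=h_*/\hat H$ to $h_*$. Put

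$$r_h=\frac{h}{512\hat H},\qquad r_*=r_{h_*}=\frac{h_{\min}}{512},\qquad\eta=r_{h_{\min}}.$$

Let $N_h$ be a maximal $r_h$-separated set, and write $N_*=N_{h_*}$. Each $N_h$ is by itself an island of height $h/1024$. Since (4) gives $\Gamma_k<h_*/2048$,

$$|N_*|\le2^k,\qquad|N_h|\le2^{k+\ell}\quad(h\in\mathcal H).\tag{5}$$

Let $\pi_{h_{\min}}(s)$ be the point of $N_{h_{\min}}$ nearest to $s$. Let $\pi_{2h}(s)$ be the point of $N_{2h}$ nearest to $\pi_h(s)$. Ties are broken in a fixed order. The fibers of these maps form nested partitions, and $d(s,\pi_h(s))\le2r_h$.

**Lemma 3** There are a set $P\subset S$ and a number $k'\ge k$, with

$$|P|\le2^{k/M}\,\mathrm{poly},\qquad2^{k'}\le2^{(1+2/M)k}\,\mathrm{poly},$$

that have the following property. Suppose $\psi$ is 2-Lipschitz and the sets $Z_h\subset N_h$, for $h\in\mathcal H\setminus\{h_*\}$, satisfy

$$h/2-2d(y,p)\le\psi(p)\le3h+2d(y,p)\qquad(y\in Z_h,\ p\in P).\tag{6}$$

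Then $\sum_hh\langle|Z_h|\rangle_{k'}\le h_*/4$.

**Proof** Set $q=10m$, $J=4q2^{k/M}$ and $\kappa=1/(1024M)$.

*Step 1: choosing the landmarks.* Fix $h$. Consider balls of radii $R\in\{h/256,h/128,\dots,h_*\}$, where a ball of radius $h_*$ is understood to be all of $S$. Give a ball the cost $R$, except that a ball of the smallest radius costs $R/J$.

Repeatedly choose a ball that maximizes the number of remaining points of $N_h$ per unit cost. Remove those points as one *piece*, and put the center of the ball in $P$. Comparison with the ball $S$ shows that each piece takes at least a fraction $1/(256J\hat H)$ of what remains. By (5), $N_h$ splits into at most $\Pi=\lceil256J\hat H(k+\ell)\rceil$ pieces. Define $2^{k'}=2^kJ\Pi$.

Call a piece *tight* if its radius is $h/256$, and *spread* otherwise. By maximality, a spread piece $X$ of radius $R$ has two properties:

(i) every ball of radius $h/256$ contains at most $|X|/J$ of its points;

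(ii) every ball of another allowed radius $R'$ contains at most $|X|R'/R$ of its points.

*Step 2: dividing a spread piece.* Let $X'$ contain at least half of a spread piece $X\subset N_h$. We claim that $X'$ has $q$ subsets, each of size at least $|X|/J$, whose $\kappa h$-neighborhoods are disjoint.

The net $N_*$ covers $S$ at radius $r_*\le h/512$. So by (5), some ball of radius $h/512$ holds at least a fraction $2^{-k}$ of $X'$. Enlarge it to radius $h/256$ in $M$ steps of size $2\kappa h$. At some step, its number of points grows by a factor at most $2^{k/M}$. Keep the points in the inner ball of that step as a cluster, delete all points in the outer ball, and repeat on the remainder.

The clusters are more than $2\kappa h$ apart. Together they hold at least $2^{-k/M}|X'|\ge2q|X|/J$ points, and by (i) each holds at most $|X|/J$. Distribute them among $q$ groups, always adding to a smallest group. This proves the claim.

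*Step 3: building an archipelago.* Restrict to the heights in one residue class of $\log_2h$ modulo 5, keeping at least a fifth of $\sum_hh\langle|Z_h|\rangle_{k'}$. For each such height with $Z_h\neq\emptyset$, let $X_h$ be a piece containing the most points of $Z_h$. Thus $|X_h|\ge|Z_h|/\Pi$.

Process the heights in decreasing order. At height $h'$, delete from $X_{h'}$ every point within $\kappa h$ of an already chosen set $Y_h$. If more than half the points are deleted, put $Y_{h'}=\emptyset$. Otherwise, let $Y_{h'}$ be all the survivors if the piece is tight, and a uniformly random one of the $q$ subsets from Step 2 if it is spread.

We bound the expected fraction deleted from $X_{h'}$, whose ball has center $p'$ and radius $R'$. A larger height $h$, necessarily at least $32h'$, falls into one of three cases.

- *$X_h$ is spread.* It deletes any given point with probability at most $1/q$. These heights contribute at most $m/q=0.1$ in total.
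- *$X_h$ is tight and $R'>h/16$.* Then $X_{h'}$ is spread, and the deleted points lie in a ball of radius $h/128$. By (ii), their fraction is at most $h/(128R')$. These fractions are dominated by a geometric series with sum below $0.15$.
- *$X_h$ is tight, with center $p$, and $R'\le h/16$.* Since $X_h$ meets $Z_h$ and $X_{h'}$ meets $Z_{h'}$, (6) gives $\psi(p)\ge h/2-h/128$ and $\psi(p')\le3h'+2R'$. Hence $d(X_h,X_{h'})\ge h/4-h/128-3h'/2-2R'>h/16$, and nothing is deleted.

The expected fraction is at most $1/4$. So with probability at least $1/2$, we have $|Y_{h'}|\ge|Z_{h'}|/(J\Pi)$.

Assign the height $\kappa h$ to $Y_h$. Since $r_h\ge\kappa h/H$, the result is an archipelago. Its expected value is at least $\frac{\kappa}{10}\sum_hh\langle|Z_h|\rangle_{k'}$, with the sum over all the original heights. That sum is therefore at most $10\Gamma_k/\kappa\le h_*/4$. ∎

### 4.2. The Algorithm

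The learner keeps an envelope $\hat Q$. At step $t$, it uses the current envelope $\hat Q_t$ to choose a greedy action $a_t$, with value $u_t=\hat Q_t(s_t,a_t)$. The residual of the step is

$$x_t=u_t-R_t-\gamma u_{t+1}.$$

Time is divided into *epochs*. All statistics below use only the steps of the current epoch.

**Definition 3** An **atom** is a tuple $(h,y,a,b)$ with $h\in\mathcal H$, $y\in N_h$, $a\in A$ and $b\in\eta\mathbb Z\cap[0,H]$. Step $t$ belongs to it if $\pi_h(s_t)=y$, $a_t=a$ and $b\le u_t<b+\eta$. Every atom has the **counter** $\sum(x_t-7r_h)$, summed over its steps. A *top* atom, meaning one with $h=h_*$, also has the weighted counter $\sum w_t(x_t-7r_*)$.

The weights $w_t$ are meant to emphasize steps at which losses have recently accumulated. Losses are not observed, so the learner tracks a queue of them for each guess of $Q^*$.

**Definition 4** A **test** consists of a table $f:N_*\times A\to\eta\mathbb Z\cap[0,H]$ and a **profile** $e_0\ge\dots\ge e_{\ell-1}$, with $e_j/2\in\mathcal H$ and $\sum_je_j\le4h_*$.

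Let $\nu=10h_*/H$. For a given test, place intervals $I_{\ell-1},\dots,I_0$ consecutively from zero, where $I_j$ has length $b_j=4e_j+\nu$. Their total length is $C\le31h_*$. Let $\log_2\omega$ increase linearly from $-j-1$ to $-j$ on $I_j$, and let $\omega=1$ beyond $C$.

The test estimates the gap by $\hat g_t=\max_af(\pi_{h_*}(s_t),a)-f(\pi_{h_*}(s_t),a_t)$. Starting from $W=0$ in each epoch, it defines an overflow, a queue length and a weight:

$$O_t=(W_t+\hat g_t-C)_+,\qquad W_{t+1}=(W_t+\hat g_t-O_t-\nu)_+,\qquad\tau_t=\omega(W_t)-2^{-\ell}.$$

The *score* of the test at step $t$ is $\sum_{i<t}\tau_i(x_i-7r_*-\eta)$. The weight $w_t\in[0,1]$ is the average of $\tau_t$ over all tests, each weighted in proportion to $\exp(\alpha\cdot\text{score})$, where $\alpha=\eta/(4H^2)$.

**Algorithm 1** Landmark Q-learning

1. **Input:** the nets, the landmarks $P$, and a threshold $B$ (set in Lemma 4). Initialize $\hat Q\equiv H$.
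2. **For** $t=1,2,\dots$:
   1. Observe $s_t$, set $\hat Q_t=\hat Q$, and determine $a_t$ and $u_t$.
   2. If $t>1$, add step $t-1$ to the counters, queues and scores.
   3. For every atom $(h,y,a,b)$ with a counter above $B$, overwrite
   $$\hat Q(\cdot,a)\leftarrow\min\{\hat Q(\cdot,a),\ b-3r_h+d(\cdot,y)\}.$$
   4. Begin a new epoch at step $t$ if $t=1$, or if for some $p\in P$ the value $\max_a\hat Q_t(p,a)$ is more than $\eta$ below its value at the first step of the current epoch. In that case, set all counters, queues and scores to zero.
   5. Compute $w_t$, play $a_t$, and observe $R_t$.

The envelope is 1-Lipschitz, decreases with time, and stays in $[-1,H]$. There are thus at most $1+|P|(H+1)/\eta$ epochs.

## 5. The Sample Complexity of Landmark Q-learning

Lemma 4 establishes optimism, and Lemma 5 bounds sums of Bellman errors. Lemma 6 uses the landmarks to count steps with large estimation error. Lemma 7 converts those counts into a bound on overflow, which controls the mistakes.

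Define

$$E_t=u_t-Q^*(s_t,a_t),\qquad D_t=u_t-V^*(s_t),\qquad\zeta_t=R_t+\gamma V^*(s_{t+1})-Q^*(s_t,a_t).$$

Then

$$g_t=E_t-D_t,\qquad E_t-\gamma D_{t+1}=x_t+\zeta_t.\tag{7}$$

Call a test **true** if its table is $Q^*$ rounded down to the grid. A true test has $|\hat g_t-g_t|\le5r_*$.

**Definition 5** The **good event** is that $|\sum z_t\zeta_t|\le\eta\sum z_t+B$ over every initial segment of every epoch, for each of the following sequences $z_t$: the indicator of an atom, $w_t$ times the indicator of a top atom, and the weight $\tau_t$ of a true test.

**Lemma 4** For a suitable $B\le\mathrm{poly}$, the good event has probability at least $1-\delta/2$. On this event, $\hat Q\ge Q^*$ always, and no counter exceeds $B+2H$.

**Proof** Given $\mathcal F_t$, the weight $z_t\in[0,1]$ is fixed, while $\zeta_t$ has mean zero and lies in an interval of length $H$. Hoeffding's lemma and Ville's maximal inequality bound the failure probability for one sequence in one epoch by $2\exp(-8\eta B/H^2)$. There are at most $m^\ell$ true tests. Together with (5) and the bound on epochs, this bounds the number of sequence–epoch pairs by a known $\Xi$ with $\ln\Xi\le\mathrm{poly}$. Take $B=H^2\ln(4\Xi/\delta)/(8\eta)$.

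Consider the first overwrite that violates $\hat Q\ge Q^*$. Its atom has $Q^*(y,a)>b-3r_h$, so every step of that atom has $E_t<5r_h+\eta\le6r_h$. The values $u_{t+1}$ in its counter were computed before the violation, so $D_{t+1}\ge0$. By (7), $x_t-7r_h\le-\zeta_t-\eta$. On the good event the counter is then at most $B$, a contradiction.

Optimism gives $|x_t|\le H$. Suppose step $t$ first takes a counter above $B$. After the overwrite, $\hat Q(s,a)<b$ whenever $\pi_h(s)=y$, so no step after $t+1$ belongs to the atom. ∎

Lemmas 5 to 7 assume the good event, so $0\le D_t\le E_t\le H$. Their sums run over an initial segment of one epoch. The symbol $\mathcal K$ denotes any quantity bounded by $2^{k'}\mathrm{poly}$.

**Lemma 5** For an atom of height $h$, summing over its steps gives

$$\sum(E_t-\gamma D_{t+1}-8r_h)\le2B+2H.\tag{8}$$

For a true test,

$$\sum\tau_t(E_t-\gamma D_{t+1}-9r_*)\le\mathcal K.\tag{9}$$

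**Proof** Equation (8) follows from (7), Lemma 4 and the good event.

For (9), put $y=\alpha\tau_t(x_t-7r_*)$. Then $|y|\le1/2$ and $y^2\le\alpha\tau_t\eta$, so $e^{y-\alpha\tau_t\eta}\le1+y$. The total exponential weight of the tests is therefore multiplied at step $t$ by at most $1+\alpha w_t(x_t-7r_*)$. Comparing one test with the total gives

$$\sum\tau_t(x_t-7r_*-\eta)\le\sum w_t(x_t-7r_*)+\alpha^{-1}\ln(\text{number of tests}).$$

The first term on the right is the sum of the weighted counters. By (5) and Lemma 4, both terms are at most $2^k\mathrm{poly}$. Adding the good-event bound on $\sum\tau_t\zeta_t$ proves (9). ∎

**Lemma 6** Every epoch has a profile such that, for all $j<\ell$, at most $2^j\mathcal K$ of its steps have $E_t\ge e_j$.

**Proof** For $h<h_*$, let

$$Z_h=\{\pi_h(s_t):t\text{ is in the epoch and }h\le D_t<2h\}.$$

The function $\psi_t=\max_a\hat Q_t(\cdot,a)-V^*$ is 2-Lipschitz and satisfies $\psi_t(s_t)=D_t$. On $P$, it stays within $\eta$ of its version $\psi$ at the first step of the epoch. Since $4r_h+\eta\le h/2$, condition (6) holds.

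Let $c_j$ be the least $c\in\mathcal H$ such that $|Z_h|\le2^{k'+j}$ whenever $c\le h<h_*$. Lemma 3 gives

$$\sum_jc_j\le\ell h_{\min}+2\sum_hh\langle|Z_h|\rangle_{k'}\le2h_*.$$

Thus $e_j=2c_j$ is a profile.

Fix $c=c_j$ and a finite initial segment of the epoch. For each of its steps, mark an atom as follows:

- if $c\le D_t<h_*$, mark its atom at the height $h$ with $h\le D_t<2h$;
- if $D_t\ge h_*$, mark its top atom;
- if $D_t<c$ and $E_t\ge2c$, mark its top atom.

At most $2^j\mathcal K$ atoms are marked. Let $\mathcal J$ be the set of steps in the segment that belong to a marked atom. It contains every step with $D_t\ge c$ or $E_t\ge2c$.

Put $\bar D_t=\max\{D_t,c\}$. Within an atom of height $h$, both $D_t$ and $E_t$ vary by at most $5r_h$. Every step of an atom marked by the first two rules therefore has $E_t-\gamma\bar D_t\ge h/H-5r_h$. Under the third rule, the bound is $c-10r_*$. In each case it is at least $8r_h+\eta$.

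The partitions are nested, so $\mathcal J$ is a disjoint union of marked atoms. Also, $\bar D_t=c$ outside $\mathcal J$, which implies $\sum_{\mathcal J}\bar D_{t+1}\le\sum_{\mathcal J}\bar D_t+H$. Summing (8) over the disjoint atoms now gives

$$\eta|\mathcal J|\le(2B+2H)\cdot(\text{number of marked atoms})+H.\qquad∎$$

**Lemma 7** In every epoch, the true test with the profile of Lemma 6 has $\sum O_t\le\mathcal K$.

**Proof** Call a step *busy* if $W_t>0$ or $\hat g_t>\nu/2$. Since $e_{\ell-1}\le4h_*/H$, the inequality $\hat g_t>\nu/2$ implies $E_t\ge e_{\ell-1}$. There are at most $2^\ell\mathcal K$ such steps, and each raises $W$ by at most $H$. Every other busy step lowers $W$ by at least $\nu/2$ or empties the queue. Hence

$$2^{-\ell}\cdot(\text{number of busy steps})\le\mathcal K.\tag{10}$$

Let $\Phi(W)=\int_0^W\omega$. At a busy step,

$$\Phi(W_{t+1})-\Phi(W_t)+O_t+\nu\tau_{t+1}\le\omega(W_t+\hat g_t)\,\hat g_t.\tag{11}$$

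Indeed, the arrival raises $\Phi$ by at most the right side, and removing the overflow lowers it by $O_t$. Subtracting $\nu$ then lowers it by at least $\nu\omega(W_{t+1})$, unless $W_{t+1}=0$, in which case $\tau_{t+1}=0$. At a step that is not busy, the left side of (11) is zero.

Choose $j$ with $\min\{W_t+\hat g_t,C\}\in I_j$. If $j=\ell-1$, then $\omega(W_t+\hat g_t)\le2\omega(W_t)$. The same holds if $j<\ell-1$ and $E_t<e_{j+1}$, because then $\hat g_t\le b_{j+1}$ and $\log_2\omega$ has slope at most $1/b_{j+1}$ on the interval crossed. In the remaining case, the right side of (11) is at most $2^{-j}H$, and Lemma 6 bounds the total of these terms by $\mathcal K$. Summing (11) and using (10),

$$\sum O_t+\nu\sum\tau_{t+1}\le2\sum\tau_t\hat g_t+\mathcal K.\tag{12}$$

Next, $g_t\le(E_t-\gamma D_{t+1})+(D_{t+1}-D_t)$. So (9) and summation by parts give

$$\sum\tau_t\hat g_t\le14r_*\sum\tau_t+\sum(\tau_t-\tau_{t+1})_+D_{t+1}+\mathcal K,\tag{13}$$

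where the last sum omits the final step of the segment. Only busy steps contribute to that sum.

For such a step, choose $j$ with $W_{t+1}\in I_j$. Since $W_t\le W_{t+1}+\nu$ and $2^x-1\le x$ on $[0,1]$,

$$\tau_t-\tau_{t+1}\le\omega(W_{t+1})\,\nu/b_j.$$

If $E_{t+1}<e_j$, the term is at most $\nu\omega(W_{t+1})/4$. Otherwise it is at most $2^{-j}H$. By (10) and Lemma 6, the last sum in (13) is at most $\frac\nu4\sum\tau_{t+1}+\mathcal K$.

The first weight of an epoch is zero, so $\sum\tau_t\le\sum\tau_{t+1}$. Substitute (13) into (12). Since $2(14r_*+\nu/4)\le\nu$, the sums of weights on the right are absorbed by the left side. ∎

**Theorem 2** Let $S$ be a compact metric space, $\epsilon\le1$, and $M\ge1$ a power of two. If $\Gamma_k\le10^{-7}\epsilon/M$, then in every Lipschitz MDP on $S$, with probability at least $1-\delta$, Algorithm 1 makes at most

$$2^{(1+3/M)k}\cdot\mathrm{poly}\big(k,|A|,H,1/\epsilon,\log(1/\delta)\big)$$

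mistakes. If instead $\mathcal D_k\le10^{-7}\epsilon$, the algorithm with $P=\emptyset$ makes at most $2^k\,\mathrm{poly}$ mistakes, with the same probability.

**Proof** On the good event, concatenate the queues of Lemma 7 over all epochs. Count whatever remains in a queue at the end of its epoch as further overflow. The total overflow is at most $(1+|P|)\mathcal K$, and at every step

$$g_t\le5r_*+\nu+W_{t+1}-W_t+O_t,\qquad0\le W_t\le31h_*.$$

Let $n=\lceil H\ln(4H^2/\epsilon)\rceil$ and $X_t=\big(\sum_{i<n}\gamma^ig_{t+i}-\epsilon/2\big)_+$. Since $H(5r_*+\nu)+31h_*\le42h_*\le\epsilon/2$, summation by parts gives $X_t\le\sum_{i<n}\gamma^iO_{t+i}$. Thus, on the good event,

$$\sum_tX_t\le(1+|P|)\mathcal K.\tag{14}$$

By (1), a mistake at step $t$ implies $\mathbb E[X_t\mid\mathcal F_t]>\epsilon/4$. The variable $X_t$ lies in $[0,H^2]$ and is $\mathcal F_{t+n}$-measurable. Every $Y\in[0,1]$ satisfies $\mathbb Ee^{-Y}\le e^{-\mathbb EY/2}$. Applying Ville's inequality in each residue class of $t$ modulo $n$, we obtain with probability at least $1-\delta/2$ that

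$$\sum_t\mathbb E[X_t\mid\mathcal F_t]\le2\sum_tX_t+2nH^2\ln(2n/\delta).$$

With (14) and the sizes in Lemma 3, this proves the first claim.

For the second claim, (2) shows that (5) still holds. Moreover,

$$\sum_hh\langle|N_h|\rangle_k\le1024\,\mathcal D_k\le h_*/4.$$

So the conclusion of Lemma 3 holds with $P=\emptyset$ and $k'=k$, and the rest of the proof is unchanged. ∎

## 6. Examples

On convex domains, packings at different scales can be moved apart. The sum $\mathcal D_k$ then governs the sample complexity, with no loss in the exponent.

**Corollary 1** Let $\epsilon\le1/2000$, and let $S$ be a compact convex subset of a normed space with diameter $\Delta\ge10^7\epsilon$. If $\mathcal D_k\le10^{-7}\epsilon$, then $2^k\,\mathrm{poly}$ mistakes suffice. If $\mathcal D_k\ge4\cdot10^5\epsilon$, then $\lfloor2^k/(10^8H^4)\rfloor$ mistakes are necessary, in the sense of Theorem 1.

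**Proof** The upper bound is Theorem 2. For the lower bound, we may assume $2^k\ge10^8H^4$. Let $\bar h$ be the largest height contributing to $\mathcal D_k$. Discard the heights at most $\bar h/(4\ell)$, which together contribute at most $\bar h/2\le\mathcal D_k/2$. Let $\kappa$ be the largest power of two not exceeding $\min\{1/2,\Delta/(16\bar h)\}$.

Choose $s,s'\in S$ and a linear functional $\psi$ of norm one with $\psi(s')-\psi(s)=\Delta$. Read $\psi$ modulo $8\kappa\bar h\le\Delta/2$.

For each remaining contributing height $h$, take a largest $(h/H)$-separated set. At least a fraction $1/(32\ell)$ of its points $y$ have $\psi(y)/2$ in one arc of length $\kappa h$. For a suitable $p$ on the segment $[s,s']$, the map $y\mapsto(y+p)/2$ sends these points to points of $S$ whose $\psi$-values lie in the arc $[4\kappa h,5\kappa h]$.

The images form an archipelago with heights $\kappa h$. Therefore

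$$\Gamma_{k-\log_2(32\ell)}\ge\kappa\mathcal D_k/2\ge\min\{\mathcal D_k/4,\Delta/64\}\ge10^5\epsilon,$$

and Theorem 1 applies. ∎

Without convexity, it matters where the fine structure of the space lies.

**Corollary 2** Let $\epsilon=10^{-4}$, $\delta=10^{-3}$ and $|A|=2$. For every sufficiently large $H=2^m$, there are compact spaces $S_{\rm easy}$ and $S_{\rm hard}$ with equal covering numbers at every radius, such that the optimal PAC-MDP bound for Lipschitz MDPs is

$$H^{O(1)}\ \text{ on }S_{\rm easy},\qquad\text{at least }2^{\Omega(H)}\ \text{ on }S_{\rm hard}.$$

Both spaces have $\mathcal N(\epsilon(1-\gamma)/3)=\log_2H$.

**Proof** Choose a height $\bar h\in(10^{-7}\epsilon/4,\,10^{-7}\epsilon/2]$. Take $m$ *hubs*, each of length zero and each in its own cluster. For $i=1,\dots,m$, take $2^{2^i}$ *leaves* of type $i$ and length $2^{-i}\bar h/H$.

In the easy space, all leaves join the cluster of hub 1. In the hard space, the leaves of type $i$ join the cluster of hub $i$. Elements of different clusters are at distance 1. The distance between distinct elements of one cluster is the larger of their lengths.

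Both spaces are ultrametric. At radius $r<1$, each has covering number $m$ plus the number of leaves longer than $r$, and at larger radii each has covering number 1. To remove isolated points, take the product with $[0,\bar h/(4H^2)]$ under the maximum metric. This multiplies both covering numbers by that of the interval.

*The hard space.* The leaves of type $i$ form an island of height $2^{-i}\bar h$, and these islands are at distance 1 from each other. For $k=2^{m-c}$, each of the last $c$ types contributes $2^{-i}\bar h(2^i-k)\ge\bar h/2$. Thus $\Gamma_k\ge10^5\epsilon$ for a large absolute integer $c$, and Theorem 1 gives $2^{\Omega(H)}$ mistakes.

*The easy space.* Take $2^k=m+2$ and any archipelago. Heights at most $\bar h/(4H)$ contribute at most $\bar h/2$ in total. An island of larger height has distinct first coordinates. If it contributes, it has more than $m$ points, so it meets the cluster of hub 1, whose diameter is $\bar h/(2H)$.

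If two or more such islands contribute, their heights are therefore at most $\bar h/(2H)$, and their total contribution is at most $\bar h$. Suppose only one contributes, with height $h$. It contains at most one element of length below $h/H$ from each cluster. Hence $h<\bar h$, its size is at most $m+2\cdot2^{\bar h/h}\le2^{k+\bar h/h}$, and its contribution is at most $\bar h$.

So $\Gamma_k\le2\bar h\le10^{-7}\epsilon$, and Theorem 2 with $M=1$ gives a polynomial bound. ∎

Random rewards are not essential to this separation. Given one of our hard MDPs, pass to $S\times\{0,1\}$ with the sum metric, store the last reward bit in the state, and pay it on the next step. Rewards are now deterministic, and the optimal action value at $(s,b)$ is $b+\gamma Q^*(s,a)$, which is 1-Lipschitz. Suboptimality is multiplied by $\gamma\ge1/2$.

For the upper bound, keeping the larger half of each island shows that $\Gamma_{k+1}(S\times\{0,1\})\le2\Gamma_k(S)$. After adjusting constants, the separation thus holds with deterministic rewards.

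On the hard space, the bound in Theorem 2 of Grande et al. (2014) evaluates to a polynomial in $H$, while every learner needs exponentially many mistakes. A guarantee of that form must therefore rely on more than a Lipschitz $Q^*$, for example on regularity of the dynamics.

## 7. Conclusions

When only $Q^*$ is assumed Lipschitz, the sample complexity of exploration on a space satisfying the conditions of Theorem 1 is governed by the archipelago functional $\Gamma_k$. This functional records both how much fine structure the space has and how far apart its different scales can be placed. Covering numbers record only the first, and the difference can be exponential.

The upper bound is statistical: Landmark Q-learning tracks a number of tests exponential in the size of its coarsest net, so it does not act in real time. We do not know whether an efficient algorithm attains the same bound, or whether the exponent $1+3/M$ can be replaced by 1 on every space.
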